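# Short proofs of soundness for causal screening

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal screening uses a few tests of local independence to rule out causal connections in a partially observed dynamical system. We give a short, self-contained proof that the screening algorithms of Mogensen (2020) are sound. One walk replaces the lemma on treks and the two separate arguments for ancestry propagation. The proof reaches the maximal parent graph, which the original states as its target but does not reach. We also show that the hypotheses needed for this cannot be weakened to those originally listed. For linear Hawkes processes, we identify the causal graph by comparing two histories in place of an infinite family. A similar comparison proves the conjectured ancestral faithfulness of these processes when the observation interval is long enough.

## 1 INTRODUCTION

The causal structure of a multivariate stochastic process can be studied through local independence (Didelez, 2008). Meek (2014) and Mogensen et al. (2018) give learning algorithms based on this relation, and Mogensen and Hansen (2020) describe what it identifies when some coordinates are hidden. Mogensen (2020) shows that a quadratic number of tests suffices for *screening*, where the output may contain superfluous edges but must contain the true ones. Mogensen (2024) studies the underlying faithfulness assumptions further, mainly under full observation.

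The central claim of Mogensen (2020) is that screening is sound. It is stated for simple screening algorithms (Proposition 12) and for two algorithms with ancestry propagation (Proposition 17, proved via Proposition 15). Proposition 5 links it to linear Hawkes processes. In this paper, we prove Propositions 5, 12, and 17 from the definitions, with the corrections described below.

The original argument for simple screening is a direct reading of the definitions. We keep it and do not claim to shorten it. The simplifications are in the other two proofs. For ancestry propagation, one walk without colliders handles both algorithms, with no characterization of treks, no reduction of walks to paths, and no use of loops. For Hawkes processes, a comparison of zero events with one event replaces a limit over arbitrarily many events.

Soundness is defined in Mogensen (2020) as containment of a *maximal* parent graph, while the proofs there show containment of the *true* parent graph. Our theorem covers both targets. With the maximal target, Proposition 12 is false under ancestral faithfulness alone and true under faithfulness. Proposition 17 also needs the Markov property, which its original proof uses tacitly.

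The supplementary material holds the proofs.

## 2 HAWKES PROCESSES

Let $V$ be a finite set. A *linear Hawkes process* on $[0,T]$, $T>0$, is a point process $N=(N^\gamma)_{\gamma\in V}$ with event times $T_i^\gamma>0$ and intensities

$$
\lambda_t^\beta=\mu_\beta+\sum_{\gamma\in V}\ \sum_{i:\,T_i^\gamma<t} g^{\beta\gamma}(t-T_i^\gamma).
$$

As in Mogensen (2020), each $\mu_\beta$ is positive and each kernel $g^{\beta\gamma}$ is continuous and nonnegative. The *causal graph* has the edge $\alpha\to\beta$ when $g^{\beta\alpha}$ is nonzero somewhere on $[0,T]$.

### 2.1 LOCAL INDEPENDENCE AND THE CAUSAL GRAPH

Write $\mathcal F_t^C$ for the completed, right-continuous history of the coordinates in $C\subseteq V$.

**Definition 1** (Local independence). $B$ is *locally independent* of $A$ given $C$ if, for each $\beta\in B$, the process $\mathrm E(\lambda_t^\beta\mid\mathcal F_t^{A\cup C})$ has a version adapted to $(\mathcal F_t^C)$.

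**Proposition 2.** In a linear Hawkes process, $\beta$ is locally independent of $\alpha$ given $V\setminus\{\alpha\}$ if and only if $\alpha\to\beta$ is absent from the causal graph.

In other words, the causal graph has the pairwise Markov property and none of its proper subgraphs does. This is Proposition 5 of Mogensen (2020). Eichler et al. (2017) state a stationary version, and Etesami et al. (2016) give a version for directed information under a positivity assumption. From Mogensen's proof we take the idea of keeping all coordinates other than $\alpha$ silent.

## 3 GRAPH THEORY AND INDEPENDENCE MODELS

A *directed mixed graph* (DMG) has directed edges $\alpha\to\beta$, with a tail at $\alpha$ and a head at $\beta$, and bidirected edges $\alpha\leftrightarrow\beta$, with two heads. A *directed graph* (DG) has only the former. Cycles and loops are allowed.

A *walk* may repeat nodes, and it records the orientation of each edge it uses. A *path* repeats no node. An inner occurrence of a node on a walk is a *collider* if both neighbouring edges have a head there, and a *noncollider* otherwise. We call $\alpha$ an *ancestor* of $\beta$ if there is a directed path, possibly of length zero, from $\alpha$ to $\beta$.

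**Definition 3** ($\mu$-connection; Mogensen and Hansen, 2020). A walk from $\alpha$ to $\beta$ with at least one edge is *$\mu$-connecting given $C$* if $\alpha\notin C$, its last edge has a head at $\beta$, each collider is an ancestor of a node in $C$, and no noncollider is in $C$.

An *independence model* $\mathcal I$ is a set of triples $\langle A,B\mid C\rangle$ of node sets. A process defines one through Definition 1. A DMG $\mathcal G$ defines the model $\mathcal I(\mathcal G)$ of triples for which no walk from $A$ to $B$ is $\mu$-connecting given $C$. We write $\mathcal I^O$ for the restriction of $\mathcal I$ to subsets of the observed set $O$, and we omit braces around singletons.

**Definition 4.** Let $\mathcal G$ be a DMG whose node set contains $O$. With respect to $\mathcal G$, the model $\mathcal I^O$ is

- *Markov* if $\mathcal I(\mathcal G)^O\subseteq\mathcal I^O$;
- *faithful* if $\mathcal I^O\subseteq\mathcal I(\mathcal G)^O$;
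- *ancestrally faithful* if $\langle\alpha,\beta\mid C\rangle\notin\mathcal I^O$ whenever some directed path from $\alpha$ to $\beta$ is $\mu$-connecting given $C$.

Faithfulness implies ancestral faithfulness. Each property is implied by its counterpart on the full node set, which is the form used by Mogensen (2020).

**Definition 5** (Parent graph). The DG $\mathcal P_O(\mathcal G)$ has node set $O$ and all loops. For $\alpha\neq\beta$, it has the edge $\alpha\to\beta$ when $\mathcal G$ has a directed path from $\alpha$ to $\beta$ with no inner node in $O$.

## 4 LEARNING ALGORITHMS

Let $\mathcal D_0$ be the true causal DG on $V\supseteq O$. As in the original paper, it has all loops, and the algorithms have an oracle for $\mathcal I^O$. They examine only edges between distinct nodes.

There are two learning targets. The first is the true parent graph $\mathcal P_O(\mathcal D_0)$. For the second, consider the DMGs $\mathcal G$ on $O$ with $\mathcal I(\mathcal G)=\mathcal I(\mathcal D_0)^O$. One of them, $\bar{\mathcal G}$, contains all the others (Mogensen and Hansen, 2020). Its directed part is the *maximal parent graph* $\bar{\mathcal D}=\mathcal P_O(\bar{\mathcal G})$. The existence of $\bar{\mathcal G}$ serves only to name this target, since our theorem applies to each of these DMGs.

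### 4.1 SIMPLE SCREENING ALGORITHMS

A *simple screening algorithm* begins with the complete DG on $O$. It may delete $\beta\to\gamma$ only after finding $C\subseteq O\setminus\{\beta\}$ with $\langle\beta,\gamma\mid C\rangle\in\mathcal I$. The CS algorithm is an example, and it has two steps.

- **Trek step.** Delete $\beta\to\gamma$ if $\langle\beta,\gamma\mid\gamma\rangle\in\mathcal I$. Call the result $\mathcal D^t$.
- **Parent step.** Go through the remaining edges. Delete $\beta\to\gamma$ if $\langle\beta,\gamma\mid C\rangle\in\mathcal I$, where $C$ is the set of current parents of $\gamma$ other than $\beta$.

### 4.2 ANCESTRY PROPAGATION

Two further algorithms insert a step between these two. They delete an edge $\beta\to\gamma$ of $\mathcal D^t$ if some $\alpha\in O\setminus\{\beta,\gamma\}$ satisfies the following condition.

- **CSAP.** In $\mathcal D^t$, the nodes $\alpha$ and $\beta$ are adjacent and $\alpha\to\gamma$ is absent. In addition, $\langle\alpha,\gamma\mid\emptyset\rangle\in\mathcal I$.
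- **CSAPC.** In $\mathcal D^t$, the edge $\alpha\to\beta$ is present, and both $\beta\to\alpha$ and $\alpha\to\gamma$ are absent.

### 4.3 SOUNDNESS

**Theorem 6.** Let $\mathcal G$ be any DMG whose node set contains $O$.

(a) If $\mathcal I^O$ is ancestrally faithful with respect to $\mathcal G$, then the output of every simple screening algorithm contains $\mathcal P_O(\mathcal G)$.

(b) If $\mathcal I^O$ is Markov and faithful with respect to $\mathcal G$, then the outputs of CSAP and CSAPC contain $\mathcal P_O(\mathcal G)$.

The two targets correspond to two choices of $\mathcal G$, so no marginalization argument is required.

**Corollary 7.** The following hold, with all assumptions taken with respect to $\mathcal D_0$.

(i) Under ancestral faithfulness, the output of every simple screening algorithm contains $\mathcal P_O(\mathcal D_0)$. Moreover, for $A,B,C\subseteq O$, if every directed path from $A$ to $B$ meets $C$ in the output, then the same is true in $\mathcal D_0$.

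(ii) Under faithfulness, the output of every simple screening algorithm contains $\bar{\mathcal D}$.

(iii) Under faithfulness and the Markov property, the outputs of CSAP and CSAPC contain both $\mathcal P_O(\mathcal D_0)$ and $\bar{\mathcal D}$.

Part (i) is what Mogensen (2020) proves as Proposition 12 and Corollaries 13 and 14. Part (iii) is Proposition 17 with its stated target.

### 4.4 ANCESTRAL FAITHFULNESS

Mogensen (2020) conjectures that linear Hawkes processes are ancestrally faithful, and points to their cluster representation as evidence. The next result follows that suggestion. It is not used in the proofs of the results above, and we know of no earlier proof.

Define the *delay* of an edge $\alpha\to\beta$ as $\inf\{u\geq0:g^{\beta\alpha}(u)>0\}$. The delay of a directed path is the sum of the delays of its edges.

**Proposition 8.** Suppose that the causal graph of a linear Hawkes process has a directed path from $\alpha$ to $\beta$ which is $\mu$-connecting given $C$ and has delay less than $T$. Then $\beta$ is not locally independent of $\alpha$ given $C$.

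Thus the conjecture holds when every directed path has delay less than $T$. This includes exponential kernels, whose delays are zero. For such processes, Corollary 7(i) needs no faithfulness assumption.

## 5 EXAMPLES

These examples explain the hypotheses above. All loops are present in each graph.

**Example 9** (Ancestral faithfulness does not give $\bar{\mathcal D}$). Let $\mathcal D_0$ be $\alpha\leftarrow\phi\to\beta$ and let $O=\{\alpha,\beta\}$. For $x,y\in O$, the walk $x\leftarrow\phi\to y$ is $\mu$-connecting given every $C\subseteq O\setminus\{x\}$. Hence $\mathcal I(\mathcal D_0)^O$ equals the model of the complete DMG on $O$, and $\bar{\mathcal D}$ is complete.

Put $\mathcal I=\mathcal I(\mathcal D_0)\cup\{\langle\alpha,\beta\mid\beta\rangle\}$. This model is Markov. It is also ancestrally faithful, because no directed path leads from $\alpha$ to $\beta$. Yet CS deletes the edge $\alpha\to\beta$ of $\bar{\mathcal D}$.

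A Hawkes process with this graph shows the same failure. Take $T=10$. Let $g^{\alpha\phi}$ be positive exactly on $(9,10)$, let $g^{\beta\phi}$ be positive exactly on $(0,1)$, and let each self-kernel be positive exactly on $(6,7)$. The process is ancestrally faithful by Proposition 8, but $\langle\alpha,\beta\mid\emptyset\rangle\in\mathcal I$, as verified in Section 8. A simple screening algorithm that makes this test deletes $\alpha\to\beta$.

**Example 10** (Ancestry propagation needs the Markov property). Let $O=V=\{\alpha,\beta,\gamma\}$, and let $\beta\to\gamma$ be the only edge of $\mathcal D_0$ apart from loops. The model $\mathcal I(\mathcal D_0)\setminus\{\langle\alpha,\beta\mid\beta\rangle\}$ is faithful and contains $\langle\alpha,\gamma\mid\emptyset\rangle$. The trek step keeps $\alpha\to\beta$ and deletes $\beta\to\alpha$ and $\alpha\to\gamma$. Both CSAP and CSAPC then delete the true edge $\beta\to\gamma$.

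**Example 11** (The conjecture needs a condition on delays). Take a Hawkes process with causal graph $\alpha\to\gamma\to\beta$, where $g^{\gamma\alpha}$ and $g^{\beta\gamma}$ are positive exactly on $(T/2,T)$. Then $\langle\alpha,\beta\mid\emptyset\rangle\in\mathcal I$, as verified in Section 8, so ancestral faithfulness fails.

## 6 DISCUSSION

Soundness of ancestry propagation rests on one fact: a walk without colliders still has none after a directed path is appended. A trek in the sense of Mogensen (2020) is a path, so extending it requires control of repeated nodes. For walks, only the first visit to the last node matters. Leaving a walk at its first collider is a device from Mogensen's proof of Proposition 15, and Mogensen and Hansen (2020) work with walks throughout.

For Hawkes processes, it is enough to examine the event that the conditioning coordinates have been silent. On that event, no cancellation is possible. We have not addressed full faithfulness, which also involves walks with colliders.

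---

# Supplementary material

## 7 POINT PROCESSES

### 7.1 SILENT COORDINATES

For $C\subseteq V$, let $Q_C$ be the event that no coordinate in $C$ has an event in $[0,T]$. It contains $Q_V$, which has probability $\exp(-T\sum_\gamma\mu_\gamma)>0$. The history of $C$ is the same at all outcomes in $Q_C$, and therefore

$$
\text{every }\mathcal F_T^C\text{-measurable variable is a.s. constant on }Q_C. \tag{1}
$$

If the process continues beyond $T$, right-continuity of the filtration does not affect this. The variable is a.s. constant on the event that $C$ is silent up to $T+1/k$, and these events increase to $Q_C$.

### 7.2 POISSON CLUSTERS

This subsection is used only for Proposition 8 and the examples.

A linear Hawkes process on $[0,T]$ has the law of the following construction (Hawkes and Oakes, 1974; see Jovanović et al., 2015, for the multivariate form). Roots of type $\gamma$ arrive as independent Poisson processes of rate $\mu_\gamma$. Each event of type $\gamma$ at time $s$ independently has children of each type $\delta$, at the points of a Poisson process on $(s,T]$ with rate $g^{\delta\gamma}(\cdot-s)$. A root and its descendants form a *cluster*. Clusters have finite mean size because the kernels are bounded on $[0,T]$.

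The clusters form a Poisson process, whose mean measure we call $\nu$. We use two standard facts (Kingman, 1993). Its restrictions to disjoint sets are independent, and $\mathrm E\sum_x f(x)=\int f\,\mathrm d\nu$ for $f\geq0$, where the sum is over clusters. For fixed $\beta$,

$$
\lambda_t^\beta=\mu_\beta+\sum_x h_t(x),\qquad
h_t(x)=\sum_{(\gamma,s)\in x,\ s<t}g^{\beta\gamma}(t-s)\geq0 .
$$

## 8 PROOFS

*Proof of Proposition 2.* If the edge is absent, the formula for $\lambda^\beta$ does not involve $N^\alpha$, which gives local independence.

If the edge is present, the open set $S=\{s\in(0,T):g^{\beta\alpha}(T-s)>0\}$ is nonempty. Consider two possibilities for the history on $[0,T]$:

- There is no event. Then $\lambda_T^\beta=\mu_\beta$.
- There is exactly one event, of type $\alpha$ and at a time in $S$. Then $\lambda_T^\beta>\mu_\beta$.

Both have positive probability. For the second, the first event is of type $\alpha$ at time $s$ with density $\mu_\alpha\exp(-s\sum_\gamma\mu_\gamma)>0$, and the intensities then stay bounded until the next event. Both possibilities lie in $Q_{V\setminus\{\alpha\}}$. By (1), $\lambda_T^\beta=\mathrm E(\lambda_T^\beta\mid\mathcal F_T^V)$ is not $\mathcal F_T^{V\setminus\{\alpha\}}$-measurable. ∎

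*Proof of Theorem 6.* Let $\beta\to\gamma$, $\beta\neq\gamma$, be an edge of $\mathcal P_O(\mathcal G)$. Choose a directed path $\pi$ from $\beta$ to $\gamma$ in $\mathcal G$ with no inner node in $O$.

(a) The path $\pi$ is $\mu$-connecting given every $C\subseteq O\setminus\{\beta\}$. So $\langle\beta,\gamma\mid C\rangle\notin\mathcal I$ for all such $C$, and the edge is never deleted.

(b) For the same reason, the trek and parent steps keep the edge. Each propagation rule requires a node $\alpha\in O\setminus\{\beta,\gamma\}$ adjacent to $\beta$ in $\mathcal D^t$. Fix such a node.

By the Markov property, there is a walk from one of $\alpha,\beta$ to the other whose colliders are all ancestors of its last node. If it has a collider, leave it at the first one and follow a directed path to that last node. We obtain a walk between $\alpha$ and $\beta$ without colliders. Read it from $\alpha$ to $\beta$ and append $\pi$. As $\pi$ begins with a tail, the result is a walk $\omega$ from $\alpha$ to $\gamma$ without colliders, ending with a head at $\gamma$.

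The walk $\omega$ is $\mu$-connecting given $\emptyset$. By faithfulness $\langle\alpha,\gamma\mid\emptyset\rangle\notin\mathcal I$, so CSAP keeps the edge.

Now stop $\omega$ at its first visit to $\gamma$.

- If it arrives with a head, the stopped walk is $\mu$-connecting given $\gamma$. By faithfulness, $\alpha\to\gamma$ is in $\mathcal D^t$.
- If it arrives with a tail, the absence of colliders forces the form $\alpha\leftarrow\cdots\leftarrow\gamma$. Then $\beta$ is an ancestor of $\alpha$, and a directed path from $\beta$ to $\alpha$ is $\mu$-connecting given $\alpha$. By faithfulness, $\beta\to\alpha$ is in $\mathcal D^t$.

In either case CSAPC keeps the edge. ∎

*Proof of Corollary 7.* Apply Theorem 6 with $\mathcal G=\mathcal D_0$ and with $\mathcal G=\bar{\mathcal G}$. Since $\mathcal I(\bar{\mathcal G})=\mathcal I(\mathcal D_0)^O$, faithfulness and the Markov property pass from $\mathcal D_0$ to $\bar{\mathcal G}$. For the last claim of (i), take a directed path in $\mathcal D_0$ from $A$ to $B$ that avoids $C$. Its observed nodes form a directed path in $\mathcal P_O(\mathcal D_0)$, and hence in the output, which also avoids $C$. ∎

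*Proof of Proposition 8.* For $D\subseteq V$, let $K_D$ be the set of clusters having an event with type in $D$. Then $Q_D$ is the event that no cluster falls in $K_D$. Conditioning on it leaves the clusters outside $K_D$ unchanged, so

$$
\mathrm E(\lambda_T^\beta\mid Q_D)=\mu_\beta+\int_{K_D^c}h_T\,\mathrm d\nu .
$$

Subtracting this formula for $D=C\cup\{\alpha\}$ from that for $D=C$ gives

$$
\mathrm E(\lambda_T^\beta\mid Q_C)-\mathrm E(\lambda_T^\beta\mid Q_{C\cup\{\alpha\}})
=\int_{K_\alpha\setminus K_C}h_T\,\mathrm d\nu . \tag{2}
$$

Suppose that $\beta$ is locally independent of $\alpha$ given $C$. By (1), $\mathrm E(\lambda_T^\beta\mid\mathcal F_T^{C\cup\{\alpha\}})$ is a.s. constant on $Q_C$. The events $Q_{C\cup\{\alpha\}}\subseteq Q_C$ both belong to $\mathcal F_T^{C\cup\{\alpha\}}$. Thus both terms on the left of (2) equal that constant, and the left side is zero.

We show that the right side is positive. Write the path as $\alpha=\gamma_0\to\cdots\to\gamma_k=\beta$, where $\gamma_0,\dots,\gamma_{k-1}\notin C$. By continuity and the bound on the delay, there are times $0<s_0<\cdots<s_k=T$ such that

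$$
g^{\gamma_i\gamma_{i-1}}(s_i-s_{i-1})>0,\qquad i=1,\dots,k .
$$

Consider clusters with exactly $k$ events, of types $\gamma_0,\dots,\gamma_{k-1}$, where each event after the root is a child of the preceding one. Their $\nu$-density at times $(r_0,\dots,r_{k-1})$ is

$$
\mu_\alpha\prod_{i=1}^{k-1}g^{\gamma_i\gamma_{i-1}}(r_i-r_{i-1})
$$

multiplied by the positive probability that there are no other children. These clusters lie in $K_\alpha\setminus K_C$, and they satisfy $h_T\geq g^{\beta\gamma_{k-1}}(T-r_{k-1})$. Both the density and this lower bound are positive near $(s_0,\dots,s_{k-1})$. The integral in (2) is therefore positive, a contradiction. ∎

*Verification of Examples 9 and 11.* It suffices to show that, for each $t\leq T$, every cluster with an $\alpha$-event in $[0,t]$ has $h_t=0$. Then $\lambda_t^\beta$ and the history of $\alpha$ depend on disjoint sets of clusters and are independent. Hence $\mathrm E(\lambda_t^\beta\mid\mathcal F_t^\alpha)$ is deterministic, and $\langle\alpha,\beta\mid\emptyset\rangle\in\mathcal I$.

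In Example 9, such a cluster has a root of type $\alpha$ or $\phi$. In the first case it contains only $\alpha$-events, so $h_t=0$. In the second case, $t>9$ and the root occurs before time $1$. The $\phi$-events of the cluster then lie in $(0,1)\cup(6,8)$, and its $\beta$-events lie in $(0,2)\cup(6,9)$. A positive $h_t$ would require a $\phi$-event in $(t-1,t)\subseteq(8,10)$ or a $\beta$-event in $(t-7,t-6)\subseteq(2,4)$. Neither exists.

In Example 11, such a cluster has a root of type $\alpha$. It has no $\gamma$-event before $T/2$ and no $\beta$-event before $T$, so $h_t=0$ for all $t\leq T$. ∎
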